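# A Square-Root Law for Stochastic Momentum on Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy ball momentum with step size $\eta$ and parameter $\beta$ is often said to act like gradient descent with the much larger step size $\eta/(1-\beta)$. For fixed $\eta$ and $\beta\to1$, this description fails on general smooth functions, and existing nonconvex guarantees of this kind assume something about the trajectory or the shape of the loss. We show that real analyticity is enough. In every slow run of $(1-\beta)^{-1-\varepsilon}$ iterations, there is a long stretch on which one momentum step does the work of $1/(1-\beta)$ gradient steps. This gives a square-root law near every critical level of every analytic function: if gradient descent with small relative errors crosses a band of loss values within $N$ steps, then momentum makes comparable progress in about $\sqrt N$ steps. For Łojasiewicz exponent $\theta>1/2$, the cost of escaping a saddle from depth $h$, or of approaching a minimum to accuracy $h$, falls from $O(h^{1-2\theta})$ to $O(h^{1/2-\theta-\varepsilon})$. No convexity or nondegeneracy is assumed. The gradients may carry polynomially small noise, and the constants depend on the function.

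## 1 Introduction

SGD with heavy ball momentum (Algorithm 1) is a standard way to train neural networks, and practitioners set $\beta$ close to one. The usual explanation is that the buffer $m_t$ adds up about $1/(1-\beta)$ similar gradients. The method would then cross flat regions as fast as gradient descent with step size $\eta/(1-\beta)$, a step size at which gradient descent itself is unstable.

> **Algorithm 1: SGD with heavy ball momentum**
>
> Input: $\eta>0$, $\beta\in[0,1)$ and $w_0\in\mathbb R^d$. Set $m_{-1}=0$. For $t=0,1,\dots$:
> 1. Draw $g_t=\nabla f(w_t)+\xi_t$.
> 2. Set $m_t=\beta m_{t-1}+g_t$ and $w_{t+1}=w_t-\eta m_t$.

Wang, Lin and Abernethy (2020) turned this explanation into a theorem about strict saddle points, with a gain of $1-\beta$ in the escape time. They assume three properties of the trajectory. The first, called APAG, says that the momentum does not point much against the gradient. They also need a small step size and upper limits on $\beta$, and they ask which conditions would make such properties hold.

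We study alignment for real analytic losses. These include the squared losses of phase retrieval, matrix and tensor factorization, and networks with analytic activations. Gradient descent is slowest on such a loss near its degenerate critical points, which occur already in deep linear networks (Kawaguchi, 2016). The following exponent measures the degeneracy.

**Definition 1.** Fix a closed ball $B$, let $2B$ be the concentric ball of twice the radius, and normalize a critical value of $f$ to be $0$. We call $\theta\in(1/2,1)$ a **Łojasiewicz exponent** if there are $\mu,h_0>0$ such that
$$\|\nabla f(w)\|\ge\mu|f(w)|^\theta\qquad\text{whenever }w\in2B\text{ and }|f(w)|\le h_0. \tag{1}$$

By Łojasiewicz's inequality, every analytic function has such an exponent. It bounds the time gradient descent spends at $|f|\approx h$ by $O(h^{1-2\theta})$.

**Contribution:** We prove that on any analytic loss the momentum repeatedly aligns with the gradient, for a fixed step size and $\beta$ arbitrarily close to one (Theorem 1). We deduce that momentum essentially takes the square root of the time of gradient descent, function by function (Theorem 2). In particular it halves the exponent $2\theta-1$, both at saddles and at minima (Theorem 3).

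**Notation:** We write $\alpha:=1-\beta$, and $\mathbb E_t$ for expectation given everything before $\xi_t$ is drawn. Constants $c,C>0$ may depend on $f$, $B$, $\eta$ and the fixed tolerances and exponents in a statement. They never depend on $\beta$, $h$, the noise or the starting point.

## 2 Background

### 2.1 A thought experiment

Picture a narrow valley with a gentle slope. A ball in it slides along the floor and bounces between the walls. If friction kills the bouncing, the ball settles at velocity $-\eta\nabla f/\alpha$, which is the desired speedup.

Two things can go wrong. The valley may keep turning, so that the sliding keeps feeding the bouncing. A bouncing ball may also be held in a place where all gradients are large, because the forces from the walls cancel on average. A lower bound such as (1) says nothing about that average.

The second problem persists until the bouncing is extremely small. We therefore have to show that oscillations decay faster than any power of time, without knowing the shape of the valley. We do this by watching the ball from a frame that moves along a polynomial curve. Analyticity will imply that any such frame can be replaced by a much better one on a somewhat shorter time interval.

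### 2.2 Related works

**Heavy ball method:** The method is due to Polyak (1964). It does not accelerate on the class of smooth strongly convex functions (Goujaud et al., 2025). For small step sizes it behaves like rescaled gradient descent (Kovachki and Stuart, 2021; Wang et al., 2024), which alone does not improve on well-tuned gradient descent. Lu et al. (2026) study acceleration in river-valley landscapes.

**Escaping saddle points:** With a Lipschitz Hessian, safeguarded or restarted momentum improves the dimension-free cost of reaching gradient norm $\delta$ from $\delta^{-2}$ to about $\delta^{-7/4}$ (Jin et al., 2018; Li and Lin, 2023), and this exponent is optimal (Zhou, 2026). Those guarantees allow the method to stop at a degenerate saddle. Ours concern the passage through such points, for a fixed function.

**Rates under a Łojasiewicz inequality:** The classical rate is $t^{-1/(2\theta-1)}$ (Attouch and Bolte, 2009). Inertial dynamics with fixed friction have the same exponent (Bégout et al., 2015), and Bai et al. (2026) note that fixed $\beta$ does not improve it on $w^k$. The squared rate is known under convexity-type conditions (Aujol et al., 2019). For $\theta=1/2$, Hermant (2026) obtains acceleration under an additional aiming condition, while Yue et al. (2023) show that the inequality and smoothness alone permit none. Masiha et al. (2026) study lower bounds for other exponents. Such oracle bounds concern whole smoothness classes, so they do not conflict with our results.

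**Sources of the technique:** Improving a polynomial approximation by compactness is the De Giorgi–Campanato scheme from regularity theory. Testing Newton's equation against a vector field is the virial method, used for instability by Chetaev and by Palamodov (1977). Lemma 3 is inspired by Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994) and by the projection formula of Bolte et al. (2007). Our energy is of Störmer–Verlet type; see arXiv:2612.10227 for a recent use of such energies for heavy ball.

## 3 Main Results

We assume that $f$ is real analytic on $\mathbb R^d$, that $\nabla f$ is $L$-Lipschitz on $2B$ with $L\ge1$, and that $\eta\in(0,1/L]$ is fixed. The noise satisfies $\mathbb E_t\xi_t=0$ and $\|\xi_t\|\le\sigma$.

### 3.1 Alignment with the gradient

Alignment cannot hold at every step, since the ball overshoots even on a quadratic. We show that it recurs whenever the ball is not already moving fast.

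**Definition 2.** A run of $T$ steps is **slow** if $w_0,\dots,w_T\in B$ and $\|w_{t+1}-w_t\|\le1/T$ for all $t<T$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $K\ge3$, and let $\alpha$ be small enough. Put*
$$T=\lceil\alpha^{-1-\varepsilon}\rceil,\qquad \nu=\sigma\alpha^{-1/2-\varepsilon}+\alpha^K,$$
*and suppose $\sigma\le T^{-2}$. With probability at least $1-\exp(-\alpha^{-\varepsilon/3})$, either the first $T$ steps of Algorithm 1 are not slow, or both of the following hold.*

*(a) At least $\alpha^{-1-\varepsilon/3}$ steps $t<T$ satisfy*
$$\|(1-\beta)m_t-\nabla f(w_t)\|\le\alpha^{\varepsilon/3}\|\nabla f(w_t)\|+C\nu .$$

*(b) There are an interval $J\subset[0,T]$ of length at least $\alpha^{-1-\varepsilon/3}$ and a curve $\gamma$, with $\gamma(J)\subset 2B$, such that $\|w_t-\gamma(t)\|\le T\nu$ for integer $t\in J$. For every real $t\in J$,*
$$\gamma(t+\alpha)=\gamma(t)-\eta\big(\nabla f(\gamma(t))+e_t\big),\qquad\|e_t\|\le\alpha^{\varepsilon/3}\|\nabla f(\gamma(t))\|+CT\nu .$$

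The proof does not use $m_{-1}=0$, so the theorem applies to any block of $T$ steps. At a step in (a) where the gradient is well above $\nu$, we have $\langle\nabla f(w_t),m_t-g_t\rangle\approx\|\nabla f(w_t)\|^2/(1-\beta)$. APAG asks only for the lower bound $-\frac12\|\nabla f(w_t)\|^2$.

### 3.2 Convergence results

A run that fails to decrease the loss is automatically slow. Hence the remaining results assume nothing about the trajectory.

**Corollary 1.** *In the setting of Theorem 1, let $\alpha^K\le D\le cT^{-2}$ and $\sigma\le\alpha^{3/2+\varepsilon}\sqrt D$. With the same probability, some $t\le T$ satisfies one of the following:*

- *$w_t\notin B$;*
- *$f(w_t)\le f(w_0)-D$;*
- *$|f(w_t)-f(w_0)|\le3D$ and $\|\nabla f(w_t)\|^2\le C\alpha^2D$.*

The corresponding gradient bound for gradient descent is $CD/T$, whereas $\alpha^2$ is nearly $1/T^2$.

We next compare the two methods on the same function. Fix a tolerance $\vartheta\in(0,1)$, however small, and let $|f(w_0)|=h$. Let $N$ be the largest length of a sequence that stays in the band $\{w\in2B:|f(w)-f(w_0)|\le h/2\}$ and obeys
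$$x_{j+1}=x_j-\eta(\nabla f(x_j)+e_j),\qquad\|e_j\|\le\vartheta\|\nabla f(x_j)\|. \tag{2}$$

**Theorem 2 (square-root law).** *Fix $\varepsilon>0$. Let $h=|f(w_0)|>0$ be small enough and $\sigma\le h^3$. There is a $\beta$, determined by $N$, $h$ and the fixed constants, such that with probability at least $1-h$ Algorithm 1 leaves $B$ or decreases $f$ by $h/8$ within $\sqrt N\,h^{-\varepsilon}$ steps.*

**Theorem 3.** *Assume (1) and fix $\varepsilon\in(0,1-\theta)$. For all small $h$ there are $\beta_h$ and $T_h\le h^{1/2-\theta-\varepsilon}$ with the following properties. Call a run of Algorithm 1 with parameter $\beta_h$, length $T_h$ and noise $\sigma^2\le h^{3\theta-1/2+\varepsilon}$ an $h$-stage.*

*(i) (Saddles.) Suppose $f(w_0)=-h$. With probability at least $1-h$, an $h$-stage leaves $B$ or reaches $f\le-9h/8$. If a new stage for the current depth is started at each such time, then with probability $1-O(h)$ the iterates leave $B$ or reach a depth $h_1>0$, independent of $h$, within $O(h^{1/2-\theta-\varepsilon})$ steps, apart from an additional failure probability $O(h_1)$. The constant $h_1$ can be taken arbitrarily small.*

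*(ii) (Minima.) Suppose $f\ge0$ on $2B$, $w_0\in\frac12B$ and $f(w_0)\le h$. Run stages for $h,h/2,h/4,\dots$, each from the last iterate of the one before. With probability at least $1-2h$, every $h'$-stage ends with $f\le h'/2$. Thus accuracy $h'$ costs $O(h'^{\,1/2-\theta-\varepsilon})$ steps.*

**Remark 1: (gradient descent is slower)** Let $0$ be any isolated local minimizer with $f(0)=0$ and singular Hessian. Then $\min_{\|w\|=r}f\asymp r^k$ for some $k>2$. The inequality $\|w\|\|\nabla f(w)\|\ge cf(w)$ of Bochnak and Łojasiewicz (1971) gives (1) on a small ball with $\theta=1-1/k$. Start exact gradient descent where $\|w_0\|=r$ and $f(w_0)=h\asymp r^k$. The descent lemma gives $\|w_t-w_0\|^2\le2\eta th$, so $f(w_t)\ge ch$ for $\Omega(r^2/h)=\Omega(h^{1-2\theta})$ steps. The separation in (ii) is therefore real at every such minimizer.

**Remark 2: (mini-batches)** The proofs use only the bound $\mathbb E_te^{\langle x,\xi_t\rangle}\le e^{\sigma^2\|x\|^2/2}$ and the event that $\|\xi_t\|\le\sigma$ for $t\le T$. An average of $M$ independent samples with bounded noise has both properties with $\sigma^2=O(\log(1/h)/M)$, outside an event of probability $h$. A stage then uses $h^{1-4\theta-O(\varepsilon)}$ samples. This is the known sample bound for SGD (Fatkhullin et al., 2022), reached in about the square root of the number of iterations.

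**Remark 3: (families of losses)** Theorem 1 and Corollary 1 hold uniformly when $f$ depends analytically on a parameter in a compact cube, such as a bounded data set of fixed size. The parameter simply joins those of the definable families below. If a member satisfies $\|\nabla f\|^2\ge\mu|f|$ with $\mu$ small, take $\alpha=c\sqrt\mu$ and $D=|f(w_0)|/8$. Corollary 1 then gives constant-factor progress, or exit from $B$, in $O(\mu^{-1/2-\varepsilon})$ steps whenever $\mu^{K/3}\le|f(w_0)|\le\mu^{1+2\varepsilon}$. The bound for gradient descent is $O(1/\mu)$.

#### 3.2.1 Why the oscillations die out

From now on we replace $f$ by $\eta f$, so that $\eta=1$ and $\nabla f$ is $1$-Lipschitz on $2B$. The noise is still bounded by $\sigma$. We also multiply $f$ by a compactly supported semialgebraic $C^6$ function that equals one near $2B$. Then $f$ has bounded derivatives up to order six and is definable in the sense of Appendix A.

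Fix a degree $p$. A **frame** consists of an interval $I=[t_0,t_0+n]\subset[0,T]$ with integer ends, a polynomial curve $\gamma$ of degree at most $p$, and a scalar polynomial $\ell$ of degree at most $2p$. Define
$$y_t=w_t-\gamma(t),\qquad u_t=y_{t+1}-y_t,\qquad v_t=\tfrac12(u_t+u_{t-1}),$$
$$a(t)=\gamma(t+1)-(1+\beta)\gamma(t)+\beta\gamma(t-1),\qquad G(t,y)=f(\gamma(t)+y)+\langle a(t),y\rangle-\ell(t).$$
Write $G_t,\nabla G_t,\dot G_t$ for $G,\nabla_yG,\partial_tG$ at $(t,y_t)$, and put $b=(1+\beta)/2$. Algorithm 1 becomes
$$u_t-\beta u_{t-1}=b(u_t-u_{t-1})+\alpha v_t=-\nabla G_t-\xi_t. \tag{3}$$
Define the energy and the trapezoid error by
$$E_t=\tfrac b2\|u_{t-1}\|^2+G_t-\tfrac12\langle\nabla G_t,u_{t-1}\rangle,$$
$$r_t=G_{t+1}-G_t-\tfrac12\langle\nabla G_t+\nabla G_{t+1},u_t\rangle-\tfrac12(\dot G_t+\dot G_{t+1}).$$
Taking the inner product of (3) with $v_t$ gives
$$E_{t+1}-E_t=-\alpha\|v_t\|^2-\langle\xi_t,v_t\rangle+\tfrac12(\dot G_t+\dot G_{t+1})+r_t. \tag{4}$$

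We say that the frame **has size $\rho$** if
$$\max_{t\in I}\|y_t\|\le\rho,\qquad\sum_t\|v_t\|^2\le\rho^2/n,\qquad\sum_t|G_t|\le\alpha\rho^2, \tag{5}$$
where the sums run over the interior integers of $I$. Every slow run has a frame on $[0,T]$ of some constant size $C_0\ge1$ (Appendix F). A frame of size $\rho$ for a slow run is **admissible** if $n\ge1/\alpha$ and $n\nu\le\rho\le C_0$.

The first two lemmas, both for small $\alpha$, control the discretization and the noise. They are proved in Appendices B and C.

**Lemma 1.** *An admissible frame has a subinterval $I'\subset I$ of length at least $cn$ on which*

1. *$\|\nabla_yG(t,0)\|\le C\rho$ and $\|\gamma''(t)\|\le C\|\gamma'(t')\|/n$ for all real $t,t'$;*
2. *$\sum\|u_t\|^2\le C\rho^2/n$;*
3. *$\sum|r_t|\le C\rho^2/n^2$ and $\sum|E_t-G_t|\le C\rho^2/n$.*

**Lemma 2.** *With probability at least $1-\exp(-\alpha^{-\varepsilon/3})$, for all admissible frames and all blocks of consecutive interior indices,*
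$$\Big\|\sum\xi_t\Big\|\le\alpha^{\varepsilon/3}\,\alpha\rho,\qquad\Big|\sum\langle\xi_t,v_t\rangle\Big|\le\alpha^{\varepsilon/3}\,\frac{\alpha\rho^2}n .$$

After rescaling a frame to unit size, we lose every bound on the derivatives of the potential. The next lemma takes their place. Let $Z\subset\mathbb R^l$ be compact and definable, let $H$ be a $C^1$ function with gradient $DH$, and let $q=(z_0,e_0)\in\mathbb R^l\times\mathbb R$. A **$\Lambda$-lift** of a vector $(\chi,\lambda)\in\mathbb R^l\times\mathbb R$ at $q$ is a $\Lambda$-Lipschitz map $W:Z\to\mathbb R^l$ such that, for all $z\in Z$,
$$\|W(z)-\chi\|\le\Lambda\|z-z_0\|,\qquad|\langle W(z),DH(z)\rangle-\lambda|\le\Lambda|H(z)-e_0|. \tag{6}$$
Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $k$" means for all $k$ in some member of it.

**Lemma 3.** *Let $H_1,H_2,\dots$ belong to one definable family of $C^1$ functions on $\mathbb R^l$, and let $r\ge1$. There is a partition of $\mathbb R^{l+1}$ into finitely many $C^r$ cells with the following property. For every point $q$ and every vector tangent at $q$ to its cell, there is a $\Lambda$ such that the vector has a $\Lambda$-lift for $H_k$, for most $k$.*

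Lemma 3 is proved in Appendix D. It forces limits of rescaled trajectories to solve a smooth differential equation on some interval. This yields the key step, proved in Appendix E.

**Lemma 4.** *There is $\omega_0>0$ such that the following holds for small $\alpha$ on the event of Lemma 2. If an admissible frame has length $n\ge\alpha^{-1-\varepsilon/2}$ and size $\rho$, then some frame of length $n'\in[\omega_0n,n/2]$ has size $(n'/n)^p\rho$.*

Since $p$ is arbitrary, iterating Lemma 4 drives the oscillation down to the floor $\nu$. Appendix F derives Theorem 1 in this way, and Appendix G proves the remaining results.

## 4 Conclusion

On analytic losses, the alignment behind the speedup of momentum follows from the dynamics and need not be assumed. The gain is essentially quadratic, and it covers saddles and minima of any degeneracy.

The results have limits. The constants come from a compactness argument and are not effective. The noise must shrink with $h$. At a saddle, complete escape is guaranteed only from below the critical level, which is natural because $w^3$ attracts gradient descent from one side. It would be useful to bound the constants for specific models, and to replace $h^{-\varepsilon}$ by a power of $\log(1/h)$.

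## A Results from the literature

"Definable" means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. We use closure under first-order formulas, definable choice, dimension theory and $C^r$ cell decomposition (van den Dries and Miller, 1996).

A $C^r$ cell is a locally closed $C^r$ manifold, definably diffeomorphic to an open set. In its last coordinate it is either the graph of a $C^r$ function over a cell or an open band over a cell. Its first coordinate is either constant or a submersion.

We need three further results.

**(F1) Logarithmic derivatives.** For a definable family $\phi_\pi:\mathbb R\to\mathbb R$ there is an $M$ such that each $\phi_\pi$ is $C^1$ outside a nonempty set $\Sigma_\pi$ of at most $M$ points, and
$$|\phi_\pi'(x)|\le M|\phi_\pi(x)|/\operatorname{dist}(x,\Sigma_\pi).$$

This follows from the preparation theorem (Parusiński, 1994; Lion and Rolin, 1997). That theorem gives finitely many cells such that, on each cell which is a band in $x$,
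$$\phi_\pi(x)=A(\pi)\,|x-x_0(\pi)|^{\kappa}\,U(\psi(\pi,x)).$$
Here $\psi$ is bounded with components $A_i(\pi)|x-x_0(\pi)|^{\kappa_i}$, the exponents are rational, and $U$ is analytic and nonvanishing near the closure of the range of $\psi$. Differentiate in $x$, and put the cell boundaries and the centers $x_0(\pi)$ into $\Sigma_\pi$.

**(F2) Definability of limits** (Marker and Steinhorn, 1994). Every type over $\mathbb R$ in an o-minimal expansion of the real field is definable. In particular, if $A$ is definable and $(\pi_k)$ is any sequence of parameters, then $\{x:(x,\pi_k)\in A\text{ for most }k\}$ is definable.

**(F3) Lipschitz selection** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $\mathbb R^l$ to each point of a metric space. If every set of at most $2^l$ points has a $\Lambda$-Lipschitz selection, then the whole space has a $C_l\Lambda$-Lipschitz selection.

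## B Proof of Lemma 1

The polynomial $\gamma$ is bounded by a constant at the integers of $I$. Interpolation at $p+1$ well-separated nodes gives
$$\|\gamma^{(i)}\|\le Cn^{-i}\text{ on }I,\qquad\text{and hence}\qquad\|u_t\|\le C/n. \tag{7}$$

Consider $G(\cdot,0)$ and the coordinates of $\nabla_yG(\cdot,0)$ and $\gamma'$. They lie in definable families whose parameters are $\alpha$ and the coefficients of $\gamma$ and $\ell$. Apply (F1) to these functions and their first two derivatives. Some subinterval $I'$ of length $cn$ is at distance $cn$ from all exceptional points and from the ends of $I$. By Grönwall's inequality, each of these functions $\phi$ satisfies
$$|\phi^{(i)}(t)|\le Cn^{-i}|\phi(t')|\qquad(0\le i\le3) \tag{8}$$
for all $t,t'$ within distance $3$ of $I'$.

At an integer $t'\in I'$, (3) and (5) give $\|\nabla G_{t'}\|\le5\rho$ and $|G_{t'}|\le\rho^2$. Since the Hessian is bounded, $\|\nabla_yG(t',0)\|\le C\rho$ and $|G(t',0)|\le C\rho^2$. With (8), this proves item 1.

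Now write
$$G(t,y)=G(t,0)+\langle\nabla_yG(t,0),y\rangle+\int_0^1(1-x)\,\nabla^2f(\gamma(t)+xy)[y,y]\,dx .$$
By (7) and (8), for these $t$ and for $\|y\|\le\rho$,
$$\|\partial_t^i\nabla_y^jG\|\le C\rho^{\max(2-j,0)}n^{-i}\qquad(i+j\le3). \tag{9}$$

Put $x_t=u_t-u_{t-1}$, so that $u_t=\frac12(v_t+v_{t+1})-\frac14(x_{t+1}-x_t)$. Both $w_{t+1}$ and $w_{t+1}-u_t$ lie in $2B$. Together with (9), this gives $\|\nabla G_{t+1}-\nabla G_t\|\le\|u_t\|+C\rho/n$. Subtracting consecutive instances of (3), and using $\sigma\le\rho/n$, we obtain
$$\|u_t\|\le C\big(\|v_t\|+\|v_{t+1}\|+\rho/n\big)+\|u_t\|/(4b).$$
Since $4b\ge2$, item 2 follows from (5).

The error $r_t$ is bounded by the third derivative of $G$ along the segment from $(t,y_t)$ to $(t+1,y_{t+1})$. By (9) and (7),
$$|r_t|\le C\Big(\frac{\rho^2}{n^3}+\frac{\rho\|u_t\|}{n^2}+\frac{\|u_t\|^2}n+\|u_t\|^3\Big)\le\frac Cn\Big(\frac{\rho^2}{n^2}+\|u_t\|^2\Big).$$
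Finally, (3) gives
$$|E_t-G_t|\le C(\|u_{t-1}\|^2+\|u_t\|^2+\sigma^2). \tag{10}$$
Summing the last two bounds proves item 3. ∎

## C Proof of Lemma 2

We may assume $\sigma>0$. Put $R=\alpha^{-\varepsilon/2}$. For a fixed block of at most $n$ indices, Azuma's inequality in each coordinate gives $\|\sum\xi_t\|\le C\sigma\sqrt{nR}$, except with probability $Ce^{-R}$. Admissibility gives $\alpha\rho\ge\sigma\sqrt n\,\alpha^{-\varepsilon}$, which yields the first bound.

The frame may depend on the whole run, so the second bound needs a net. For each $I$, take an $\alpha^{K+2}$-net, in the supremum norm, of the polynomial curves allowed by (7). Its cardinality is polynomial in $1/\alpha$. For $\gamma_0$ in the net, the vector
$$x_t=\tfrac12\big(w_{t+1}-w_{t-1}+\xi_t\big)-\tfrac12\big(\gamma_0(t+1)-\gamma_0(t-1)\big)$$
is determined before $\xi_t$ is drawn. Let $\kappa=\alpha^{1+\varepsilon}$. Hoeffding's lemma with multiplier $\kappa/\sigma^2$ and Markov's inequality give
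$$\Big|\sum\langle\xi_t,x_t\rangle\Big|\le\frac\kappa2\sum\|x_t\|^2+\frac{\sigma^2R}\kappa,$$
except with probability $2e^{-R}$. A union bound over intervals, blocks and net points gives the stated probability.

Now choose $\gamma_0$ nearest to $\gamma$. We have $\sigma\le\alpha^{1/2+\varepsilon}\nu$ and $\|x_t-v_t\|\le2\alpha^{1/2+\varepsilon}\nu$. Therefore
$$\Big|\sum\langle\xi_t,v_t\rangle\Big|\le\kappa\rho^2/n+Cn\alpha^{1+2\varepsilon}\nu^2+\alpha^{\varepsilon/2}\nu^2\le C\alpha^{\varepsilon/2}\,\alpha\rho^2/n,$$
where we used $\nu\le\rho/n$ and $n\alpha\ge1$. ∎

## D Proof of Lemma 3

Let $\mathcal T_q$ be the set of vectors that, for some $\Lambda$, have a $\Lambda$-lift at $q$ for most $k$. It is a linear subspace.

At each $z$, (6) confines $W(z)$ to a compact convex set. By (F3), $\mathcal T_q$ is unchanged if we only ask for a $\Lambda$-lift on every tuple of $2^l$ points of $Z$. That is a first-order condition on $q$, the vector, $\Lambda$ and the parameter $\pi$ of $H$. Applying (F2) and then quantifying over $\Lambda$ shows that $q\mapsto\mathcal T_q$ has definable graph.

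**Claim.** *If $q(x)=(z(x),e(x))$ is a definable $C^1$ curve on an open interval, then $q'(x)\in\mathcal T_{q(x)}$ for some $x$.*

Suppose not. By definable choice, there are definable maps $z_i(\pi,\Lambda,x)\in Z$, for $i\le2^l$, which form a tuple with no $\Lambda$-lift of $q'(x)$ at $q(x)$ whenever such a tuple exists. Apply (F1) in the variable $x$ to the coordinates of
$$z_i-z_j,\qquad z_i-z(x),\qquad H_\pi(z_i)-e(x),$$
treating both $\pi$ and $\Lambda$ as parameters. The constant in (F1), and the bound $M'$ on the total number of exceptional points, are then independent of $\pi$ and $\Lambda$.

Fix $M'+1$ distinct test points in the interval. For any $(\pi,\Lambda)$, one of them is at distance at least $c$ from all exceptional points. At that point the velocities $W_i=\partial_xz_i$ satisfy
$$\|W_i-W_j\|\le C\|z_i-z_j\|,\qquad\|W_i-z'\|\le C\|z_i-z\|,$$
$$|\langle W_i,DH_\pi(z_i)\rangle-e'|\le C|H_\pi(z_i)-e|,$$
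with $C$ independent of $\pi$ and $\Lambda$. Take $\Lambda=C$, so that the $W_i$ form a $\Lambda$-lift on the chosen tuple. By our supposition, for most $k$ the chosen tuples have no $\Lambda$-lift at any of the finitely many test points. This contradiction proves the claim.

Let $S$ be a $C^r$ cell of dimension $j$, parametrized by an open subset of $\mathbb R^j$. The set where a given coordinate vector lies outside $\mathcal T_q$ is definable. By the claim it contains no open box, so its dimension is less than $j$. Hence $T_qS\subset\mathcal T_q$ outside a definable subset of smaller dimension.

Partition $S$ into cells compatibly with this subset. The cells of dimension $j$ have the required property, and the others are treated by induction on dimension. Starting from $S=\mathbb R^{l+1}$ proves the lemma. ∎

## E Proof of Lemma 4

Suppose the lemma is false. Then for each $k$ there are $\alpha\le1/k$, a slow run satisfying the bounds of Lemma 2, and an admissible frame with $n\ge\alpha^{-1-\varepsilon/2}$ that has no improvement of length in $[n/k,n/2]$. We suppress the index $k$ and take all limits along the ultrafilter. Note that $\alpha n\to\infty$.

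### E.1 Rescaling

Put
$$s=\frac{t-t_0}n,\qquad Y_t=\frac{y_t}\rho,\qquad z_t=(s,Y_t),\qquad H(s,Y)=\frac n{\alpha\rho^2}G(t_0+ns,\rho Y).$$
The functions $H$ lie in one definable family. Write $H_t=H(z_t)$, and similarly for derivatives. We regard sequences indexed by $t$ as step functions of $s$. We work on a fixed interval that lies inside the rescaled $I'$ of Lemma 1 for most $k$.

By (5), $H_t$ is bounded in $L^1$. By Lemma 1, $n(Y_{t+1}-Y_t)$ is bounded in $L^2$. Thus $Y_t$ converges uniformly to an absolutely continuous function $Y(s)$, and both $n(Y_{t+1}-Y_t)$ and $nv_t/\rho$ converge weakly in $L^2$ to $Y'$. Put $z(s)=(s,Y(s))$. The nondecreasing functions
$$A_t=\frac n{\rho^2}\sum_{i<t}\|v_i\|^2\in[0,1]$$
converge in $L^1$ to a nondecreasing function $A(s)$.

Set $P_t=\rho^{-1}\big(y_{t-1}+\alpha^{-1}(u_{t-1}+\sum_{i<t}\xi_i)\big)$. Equation (3) and Lemmas 1 and 2 give
$$\nabla_YH_t/n=-(P_{t+1}-P_t),\qquad P_t-Y_t\to0\text{ in }L^2. \tag{11}$$

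Next, multiply (4) by $n/(\alpha\rho^2)$ and sum. By Lemma 1, the terms $r_t$ and $E_t-G_t$ contribute $O(1/(\alpha n))$ in $L^1$. By Lemma 2, the noise contributes $o(1)$. Hence
$$\sum_{i<t}\frac{\partial_sH_i+\partial_sH_{i+1}}{2n}=H_t+A_t+\text{const}+o(1)\quad\text{in }L^1. \tag{12}$$
Here and below, "const" may depend on $k$ but not on $t$.

If $V$ is bounded and Lipschitz uniformly in $k$, then (11) and summation by parts give
$$\frac1n\sum_{i<t}\langle V(z_i),\nabla_YH_i\rangle=-\sum_{i<t}\langle V(z_i),Y_{i+1}-Y_i\rangle+\text{const}+o(1)\quad\text{in }L^1. \tag{13}$$
Indeed, the boundary term $\langle V(z_t),P_t-Y_t\rangle$ tends to zero in $L^2$. The remaining error is at most $C\sum\|z_{i+1}-z_i\|\,\|P_{i+1}-Y_{i+1}\|$, which tends to zero by Cauchy–Schwarz.

### E.2 Testing against lifts

Apply Lemma 3 with $Z=[0,1]\times\{\|Y\|\le1\}$ and $r=2p+2$. Shrink the time interval so that it avoids the finitely many values of $s$ taken by cells with constant first coordinate.

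Take an interior time $s_0$ and any $e_0\in\mathbb R$. Put $z_0=z(s_0)$, and let $(\tau,\zeta,\lambda)\in\mathbb R\times\mathbb R^d\times\mathbb R$ be tangent to the cell through $(z_0,e_0)$. Let $W$ be its lift. The cell also has a tangent vector with time component one; let $X$ be its lift. The time component $X^0$ is at least $1/2$ on a fixed neighborhood of $z_0$.

On that neighborhood, $W+(\tau-W^0)X/X^0$ has the form $(\tau,V)$ with $V$ uniformly Lipschitz. By (6), $V(z_0)=\zeta$ and
$$|\tau\partial_sH+\langle V,\nabla_YH\rangle-\lambda|\le\Lambda\big(|H-e_0|+\|z-z_0\|\big), \tag{14}$$
for some $\Lambda$ independent of $k$.

On a fixed interval around $s_0$, define
$$\Phi_t=\frac1n\sum_{i<t}\big(\tau\partial_sH_i+\langle V(z_i),\nabla_YH_i\rangle-\lambda\big).$$
By (14), $\Phi$ has uniformly bounded variation. By (12) and (13),
$$\tfrac12(\Phi_t+\Phi_{t+1})=\tau(H_t+A_t)-\sum_{i<t}\langle V(z_i),Y_{i+1}-Y_i\rangle-\lambda s+\text{const}+o(1)\quad\text{in }L^1. \tag{15}$$
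The constant is bounded, since all other terms are bounded in $L^1$.

First take $e_0=0$ and $\tau=1$. Then (15) shows that $H_t$ is a function of uniformly bounded variation plus $o(1)$. By Helly's theorem, on some interval $U$ it converges in $L^1$ to a function $e(s)$ of bounded variation. We take $e$ and $A$ right-continuous.

Now let $s_0\in U$ and the remaining data be arbitrary. By the Arzelà–Ascoli theorem, $V$ has a uniform limit $\bar V$. Passing to the limit in (14) and (15), we find that near $s_0$ the function
$$\tau(e+A)(s)-\int_{s_0}^s\langle\bar V(z),Y'\rangle-\lambda s$$
is absolutely continuous, with derivative at most $\Lambda(|e-e_0|+\|z-z_0\|)$ in absolute value. Taking $\tau=1$ shows that $e+A$ is locally absolutely continuous.

Let $s_0$ be a continuity point of $e$, a Lebesgue point of $Y'$ and a point of differentiability of $e+A$. Choose $e_0=e(s_0)$ and differentiate at $s_0$. We conclude that, for almost every $s\in U$,
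$$\tau\,(e+A)'(s)=\langle\zeta,Y'(s)\rangle+\lambda \tag{16}$$
for every $(\tau,\zeta,\lambda)$ tangent at $q(s):=(z(s),e(s))$ to its cell.

### E.3 The limit is smooth on a subinterval

There are finitely many cells. Hence, for some cell $S$, the continuity points $s$ with $q(s)\in S$ are dense in an interval. All continuity points of that interval are mapped into $\overline S$. Since $S$ is locally closed, all continuity points of a smaller interval are mapped into $S$.

If $S$ were a band in its last coordinate, then $(0,0,1)$ would be tangent to it, contradicting (16). So $S$ is the graph of a $C^r$ function $\varphi$ over a cell $S'$. After shrinking the interval again, continuity of $z$ and right-continuity of $e$ give $z(s)\in S'$ and $e(s)=\varphi(z(s))$ for all $s$.

For almost every $s$, the vector $(1,Y')$ is tangent to $S'$. By (16),
$$\langle\zeta,Y'\rangle=-d\varphi(0,\zeta)\qquad\text{whenever }(0,\zeta)\text{ is tangent to }S'.$$
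These linear conditions determine $Y'$ uniquely as a $C^{r-1}$ function of $z\in S'$. Therefore $Y$ and $e$ are $C^r$.

Finally, apply (16) to the tangent vector $(1,Y',e')$. This gives $A'=\|Y'\|^2$, and $A=(e+A)-e$ is absolutely continuous. Thus the $L^2$ norm of $nv_t/\rho$ on each compact subinterval converges to that of $Y'$. Its weak convergence to $Y'$ is therefore strong.

### E.4 The improved frame

Fix $s_0$ in the interior of this interval. Let $Q$ be the Taylor polynomial of $Y$ at $s_0$ of degree $p$. Let $R$ be that of $e+\langle Q',Y-Q\rangle$ of degree $2p$. Define
$$\tilde\gamma=\gamma+\rho Q(s),\qquad\tilde\ell=\ell-\langle a,\rho Q(s)\rangle+\frac{\alpha\rho^2}nR(s).$$
These have degrees at most $p$ and $2p$. Since $\alpha n\to\infty$, we have $\tilde a-a=\frac{\alpha\rho}n(Q'+o(1))$. Consequently,
$$\frac n{\alpha\rho^2}\tilde G_t=H_t+\langle Q'+o(1),Y_t-Q\rangle-R\ \longrightarrow\ e+\langle Q',Y-Q\rangle-R\quad\text{in }L^1.$$

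Restrict the new frame to $s\in[s_0,s_0+\omega]$, so that $n'/n\to\omega$. Taylor's theorem and the convergences above give
$$\max\|\tilde y_t\|\le(C\omega^{p+1}+o(1))\rho,\qquad\sum\|\tilde v_t\|^2\le(C\omega^{2p+2}+o(1))\frac{\rho^2}{n'},$$
$$\sum|\tilde G_t|\le(C\omega^{2p+2}+o(1))\,\alpha\rho^2,$$
with $C$ independent of $\omega$. Fix $\omega<1/2$ small enough. For most $k$, the new frame then has size $(n'/n)^p\rho$ and length in $[n/k,n/2]$. This is a contradiction. ∎

## F Proof of Theorem 1

Work on the event of Lemma 2 with $p=\lceil2(K+1)/\varepsilon\rceil$, and suppose the run is slow.

**The first frame.** Take $I=[0,T]$, $\gamma\equiv w_0$ and $\ell\equiv f(w_1)$. Then $\|y_t\|\le1$ and $\sum\|v_t\|^2\le1/T$. Also $\dot G=0$, $G_1=0$ and $|r_t|\le CT^{-3}$. By (4), (10) and $\sigma\le T^{-2}$, we have $|G_t|\le C\alpha/T$ at interior indices. So this frame has a constant size $C_0$.

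**Iteration.** Apply Lemma 4 as long as $n\ge\alpha^{-1-\varepsilon/2}$ and $\rho\ge n\nu$. At each stage $\rho=C_0(n/T)^p$. If the first condition fails, then $\rho\le C_0\alpha^{p\varepsilon/2}\le\alpha^K\le n\nu$. So in either case we stop with $\rho\le n\nu$ and $n\ge\omega_0\alpha^{-1-\varepsilon/2}$. Since $T\nu\to0$, the final frame is admissible with size $n\nu$. Let $J$ be its interval from Lemma 1.

**Part (b).** By (8), for real $t\in J$,
$$a(t)=\alpha\gamma'(t)+O(\|\gamma'(t)\|/n),\qquad\gamma(t+\alpha)-\gamma(t)=\alpha\gamma'(t)+O(\|\gamma'(t)\|/n).$$
Item 1 of Lemma 1 says that $\nabla f(\gamma(t))=-a(t)+O(n\nu)$. As $1/(\alpha n)\le C\alpha^{\varepsilon/2}$, these estimates give the bound on $e_t$. The distance bound follows from (5), and (7) then gives $\gamma(J)\subset2B$.

**Part (a).** By item 2 of Lemma 1, at least half of the integers $t\in J$ satisfy $\|u_t\|+\|u_{t-1}\|\le C\nu$. For these, (3) gives $\nabla f(w_t)=-a(t)+O(\nu)$. Moreover,
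$$\alpha m_t=-\alpha\big(\gamma(t+1)-\gamma(t)+u_t\big)=-\alpha\gamma'(t)+O(\|\gamma'(t)\|/n+\nu).$$
Comparing the two expressions proves (a). ∎

## G Proofs of Corollary 1 and Theorems 2 and 3

Here we use $\gamma=0$ and $\ell=0$, so that $u_t=w_{t+1}-w_t$. We put $w_{-1}=w_0$, so $E_0=f(w_0)$. For iterates in $2B$ and small $\alpha$, smoothness gives
$$E_t\ge\tfrac12\big(f(w_t)+f(w_{t-1})\big)+\tfrac15\|u_{t-1}\|^2. \tag{17}$$

**Lemma 5.** *Suppose $w_t\in2B$ and $f(w_t)\ge f(w_0)-D$ for all $t\le T$, and that $\chi:=T\sqrt D+T\sigma/\sqrt D$ is small enough. Then for $t\le t'\le T$,*
$$\|u_{t-1}\|^2\le10D,\qquad f(w_t)\le f(w_0)+3D,\qquad E_{t'}+\alpha\sum_{t\le i<t'}\|v_i\|^2\le E_t+C\chi D .$$

*Proof.* Assume the first two bounds up to time $t$. Smoothness and (3) give
$$f(w_{t+1})\le f(w_t)-\tfrac12\|u_t\|^2+(\|u_{t-1}\|+\sigma)\|u_t\|,$$
so $\|u_t\|\le C\sqrt D$. The noise term and $r_t$ in (4) are then at most $C(\sigma\sqrt D+D^{3/2})$. Summing gives the third bound up to time $t+1$, and in particular $E_{t+1}\le f(w_0)+D$. Now (17) gives the first two bounds at time $t+1$. ∎

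### G.1 Proof of Corollary 1

Suppose the first two alternatives fail. The hypotheses make $\chi$ small and $\sigma\le T^{-2}$. By Lemma 5, the run is slow and $|f(w_t)-f(w_0)|\le3D$ throughout. Apply Theorem 1. Since $K\ge3$ and $D\ge\alpha^K$, we have $\nu\le2\alpha\sqrt D$. At a step given by part (a),
$$\|\nabla f(w_t)\|\le2\alpha\|u_t\|+C\nu\le C\alpha\sqrt D.\qquad∎$$

### G.2 Proof of Theorem 2

Any step $x^+=x-\nabla f(x)-e$ within $2B$ satisfies
$$f(x^+)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\|e\|^2. \tag{18}$$
We may assume $w_0\in B$. With (1), inequality (18) gives $1\le N\le Ch^{1-2\theta}$.

Let $1/\alpha=\lceil\sqrt N\,h^{-\varepsilon'}\rceil$, and apply Theorem 1 with a small exponent $\varepsilon'$ and $K=3/\varepsilon'$. Since $\theta<1$, we can choose $\varepsilon'$ so that $T\le\sqrt Nh^{-\varepsilon}$ and $T\sqrt h\to0$. Then $\sigma\le T^{-2}$, $T\nu\le2h^2$, and the failure probability is at most $h$.

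Suppose the iterates stay in $B$ and the loss never falls by $h/8$. By Lemma 5 with $D=h/8$, the run is slow and $|f(w_t)-f(w_0)|\le3h/8$. Let $t_1$ be the first integer of $J$, and put
$$x_j=\gamma(t_1+j\alpha),\qquad0\le j\le\alpha^{-2}.$$

When $j$ is a multiple of $1/\alpha$, the point $x_j$ is within $2h^2$ of an iterate. By (18) and Theorem 1(b), $f(x_{j+1})\le f(x_j)+Ch^4$ for every $j$. Comparing with the previous and the next multiple of $1/\alpha$ shows that every $x_j$ lies in the band.

On the band, $\|\nabla f\|\ge ch^\theta\gg h^2$. So the sequence obeys (2) when $h$ is small. Its length exceeds $N$, which is a contradiction. ∎

### G.3 Proof of Theorem 3

Take $\alpha=h^{\theta-1/2+\varepsilon'}$ and $T_h=\lceil\alpha^{-1-\varepsilon'}\rceil$, with $\varepsilon'$ much smaller than $\varepsilon$. Choose $K$ so that $\alpha^K\le h/8$. For small $h$ we have $T_h\le h^{1/2-\theta-\varepsilon}$, and the hypotheses of Corollary 1 hold, with exponent $\varepsilon'$, for both $D=h/8$ and $D=h$. Also $\chi\to0$, $\alpha\sqrt h=o(h^\theta)$, and the failure probability is at most $h$.

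**Part (i).** Take $D=h/8$. The third alternative of Corollary 1 would give a point with $h/2\le|f|\le2h$ and gradient $o(h^\theta)$, which contradicts (1). The depths of successive stages grow geometrically. So the step counts sum to $O(h^{1/2-\theta-\varepsilon})$, and the failure probabilities of the stages below depth $h_1$ sum to $O(h_1)$.

**Part (ii).** Consider an $h$-stage that starts with $f\le h$, and take $D=h$. A nonnegative smooth function has a small gradient at interior points where its value is small. So an iterate in $B$ satisfying the bounds of Lemma 5 is followed by one in $2B$, and the lemma applies up to the first exit from $B$.

The stage therefore travels at most $T_h\sqrt{10h}=O(h^{1-\theta-\varepsilon})$. These distances sum to $o(1)$ over all stages. Hence the iterates never leave $B$, and each stage is slow.

By Lemma 5 and (17), $\alpha\sum\|v_t\|^2\le2h$. Among the $\alpha^{-1-\varepsilon'/3}$ steps of Theorem 1(a), one therefore has $\|v_t\|^2=o(h)$. At this step $\|\nabla f(w_t)\|\le C\alpha\sqrt h=o(h^\theta)$, so $f(w_t)=o(h)$ by (1).

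Equation (3) now gives $\|u_{t-1}\|^2=o(h)$, and thus $E_t=o(h)$. By Lemma 5 and (17),
$$f(w_{T_h})\le2E_{T_h}\le o(h)\le h/2 .$$
Summing the failure probabilities and the lengths of the stages completes the proof. ∎
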